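# THE PRICE OF MODEL SELECTION FOR BROADBAND ESTIMATION OF LONG MEMORY WITH UNKNOWN SPECTRAL EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the memory parameter $d$ of a zero-mean Gaussian series, given bounds on $d$ and on the short-memory factor of the spectrum. A model is a frequency band together with a finite sum of arbitrary real powers of the frequency. Knowledge of the best model allows a mean squared error $O(A_n/n)$, where $A_n$ depends on the band and on the reciprocals of the exponents. We give a rule which selects the band, the order and the exponents, and attains $O(A_n^2/n)$ with no logarithmic penalty. For convergent expansions whose exponents are bounded below by a separated sequence $\ell_j$, the rule attains the minimax rate $n^{-1}\exp(4\sum_{\ell_j\le\log n}1/\ell_j)$ without knowing the sequence. The square is unavoidable even for typical spectra drawn from an explicit prior. For regularly spaced exponents, and coefficients with regular, faster than geometric decay, we obtain a central limit theorem with the optimal constant.

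## 1. INTRODUCTION

Let $y_0,\dots,y_{n-1}$ be observations on a zero-mean stationary Gaussian series whose spectral density at frequency $\pi x$ is

$$f(x)=x^{-2d}g(x),\qquad 0<x\le1 .$$

Fix $0<d_0<1/2$ and $M\ge3$. We write $f\in\mathcal G$ if $|d|\le d_0$, $0\le g\le M$ and $g(0+)\ge1/M$. The problem is to estimate $d$.

The broadband FEXP estimator has mean squared error of order $(\log n)/n$ when the cosine coefficients of the short-memory log spectrum decay exponentially (Moulines and Soulier, 1999; Hurvich and Brodsky, 2001). Iouditsky *et al.* (2001) proved that this rate is minimax, and gave an adaptive version with a logarithmic loss. Hurvich (2001) proposed a local $C_L$ criterion for the order. He left open whether a selected estimator of $d$ can match the best model, as in Shibata's (1980) theory of prediction. He also noted that his criterion needs an arbitrary band, and suggested a trade-off: power-law decay of the coefficients may ease selection, but it slows estimation.

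Power-law decay commonly arises from fractional powers in an expansion

$$g(x)=c_0+\sum_{j\ge1}c_jx^{\lambda_j}.\tag{1}$$

Added noise, aliasing and superposition of long-memory components all produce such terms. We therefore select among all finite sums of the form (1), on all bands, and ask how much the selection costs. The answer is that it squares the factor by which the known-exponent risk exceeds $1/n$.

Theorem 1 gives the upper bound for every $f\in\mathcal G$. Theorems 2 and 4 show that it is sharp over classes of convergent expansions. For example, if nothing is known about the exponents except $\lambda_j\ge j/D$, the minimax rate is $(\log n)^{4D}/n$, and it is attained without knowing $D$. So power-law decay need not force a polynomial loss. Under a stronger decay assumption, Theorems 3 and 4 identify the best asymptotic variances as $P_n/(2n)$ for known exponents and $P_n^2/(2n)$ for unknown ones, with an explicit product $P_n$.

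Earlier corrections for the terms in (1) use finitely many powers of known form. Andrews and Sun (2004) treat even powers. Sun and Phillips (2003), Hurvich *et al.* (2005) and Frederiksen *et al.* (2012) treat added noise. Giraitis *et al.* (2000) and Bardet *et al.* (2008) adapt to one unknown exponent, but do not remove its term. At any fixed order, these rates are polynomially slower than $1/n$.

For a single correction term, a squared variance factor is familiar in tail index estimation (Feuerverger and Hall, 1999). The preprint arXiv:2612.08077 uses Müntz projections in that problem, for finitely many multiples of one unknown exponent. Here there are infinitely many unrelated exponents.

Section 2 defines the estimators. Section 3 contains the theorems, and Section 4 discusses their limits. Examples are in Appendix 1, and the Lemmas are proved in Appendix 2.

## 2. THE SELECTION RULE

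Let $J(x)=(2\pi n)^{-1/2}\sum_ty_te^{-i\pi tx}$ and $I(x)=|J(x)|^2$. A *model* $m$ consists of $d_m\in[-d_0,d_0]$, a band limit $\delta_m\in(0,1]$, and a function

$$p_m(x)=a_0+\sum_{\lambda\in\Lambda_m}a_\lambda x^\lambda,\qquad a_0\ge1/M,$$

where $\Lambda_m\subset(0,\infty)$ is finite. For a finite list $\Lambda$ of positive numbers put

$$S(\Lambda)=\sum_{\lambda\in\Lambda}\frac1\lambda,\qquad P(\Lambda)=\prod_{\lambda\in\Lambda}\Big(1+\frac1\lambda\Big)^2 .$$

The *cost* of $m$ is $A(m)=e^{2S(\Lambda_m)}/\delta_m$. It replaces the number of parameters as the measure of complexity. The lack of fit at resolution $V\ge1$ is

$$Q_V(m)=\int_0^{\delta_m}\frac{V\,|D_m(y)|}{(1+Vy)^{3/4}}\frac{dy}y,\qquad D_m(y)=\int_0^y\{x^{2d_m}I(x)-p_m(x)\}\,dx .$$

Note that

$$Q_V\le Q_{V'}\le(V'/V)\,Q_V\qquad(V\le V').\tag{2}$$

Fix $\kappa\ge1$ and let $k_n=\lfloor\frac12\log n\rfloor$. Let $\hat k$ be the first $k\in\{0,\dots,k_n\}$ for which some model satisfies

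$$A(m)\le e^k,\qquad Q_{e^{2k}}(m)<\kappa e^k/\sqrt n .$$

Take any such model $\hat m$ and put $\hat d=d_{\hat m}$. If there is none, put $\hat k=k_n+1$ and $\hat d=0$. By continuity, searches may be confined to a countable set of models, which settles measurability. Choosing the simplest fit with acceptable residual sums is an established idea; see Davies and Kovac (2001).

For the exact constant we use a second estimator. Let $K=\max(2,\lceil\log\log n\rceil)$. Among the models with $\delta_m=1$ and $Q_{A(m)^2}(m)<KA(m)/\sqrt n$, choose $\tilde m$ with cost within a factor $1+1/n$ of the infimum. For a list $\Gamma$ define

$$\Psi_\Gamma(z)=H(z)\prod_{\lambda\in\Gamma}b_\lambda(z),\qquad b_\lambda(z)=\frac{1-z/\lambda}{1+z/(\lambda+1)},\qquad H(z)=\frac{z\,(1+z/K^2)^{-K}}{\{1+(1-1/K)z\}^2}.$$

Let $\tilde w$ have Mellin transform $\int_0^1\tilde w(x)x^zdx=\Psi_\Gamma(z)$, where $\Gamma$ is $\Lambda_{\tilde m}$ taken twice (see Lemma 1). Put

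$$\tilde d=d_{\tilde m}-\frac1{2p_{\tilde m}(0)}\int_0^1\tilde w(x)\,x^{2d_{\tilde m}}I(x)\,dx ,$$

with $\tilde d=0$ if no model qualifies.

## 3. THEORETICAL RESULTS

Call $m$ *adequate* if $d_m=d$ and $\int_0^{\delta_m}(g-p_m)^2dx\le1/n$. Let $A_n(f)$ be the infimum of the costs of adequate models. Constants $C$ may change from line to line. In Lemmas 1–5 and Theorem 1 they depend only on $M$ and $d_0$.

Let $0=\ell_0<\ell_1<\cdots$ have gaps at least $\gamma>0$, and let $0<R\le1\le B$. The class $\mathcal F(\ell,R,B)$ consists of those $f\in\mathcal G$ for which (1) holds on $(0,R]$, with $\lambda_j\ge\ell_j$ and $\sum_{j\ge1}|c_j|R^{\lambda_j}\le B$. Put

$$W_n=\exp\Big(2\sum_{0<\ell_j\le\log n}1/\ell_j\Big).$$

By *known exponents* we mean that the powers $\mu_j=\lambda_j-2d$ of the correction terms in $f$ are given. We write $\nu=1$ for this case and $\nu=2$ when they are unknown.

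The following condition is used only for Theorem 3.

**ASSUMPTION 1.** *The density $f$ is in $\mathcal G$, and $g$ is positive and satisfies (1) on $[0,1]$. The gaps of $0<\lambda_1<\lambda_2<\cdots$ are bounded above and away from zero. For some $\beta>0$ and $q>q'\ge1$,*

$$\log|c_j|=-\beta\lambda_j^q+O(\lambda_j^{q'}).$$

In that case put

$$L_n=\{(\log n)/(2\beta)\}^{1/q},\qquad P_n=P(\{\lambda_j:\lambda_j\le L_n\}).$$

Let $\varepsilon_n=(\log n)^{-c}$ with $0<c<\min(1/q,\,1-q'/q)$, and let

$$\Lambda^-=\{\lambda_j:\lambda_j\le(1-\varepsilon_n)L_n\},\qquad\Lambda^+=\{\lambda_j:\mu_j\le(1+\varepsilon_n)L_n\}.$$

Let $m^+$ be the model with the true $d$, the full band, and the series (1) truncated to $\Lambda^+$. Then $\sup|g-p_{m^+}|=o(n^{-1/2})$ and $S(\Lambda^+\setminus\Lambda^-)=O(\varepsilon_n)$. Also $A(m^+)\asymp P_n$, which lies between two positive powers of $\log n$.

For $w\in C^1(0,\infty)$ define

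$$\|w\|_V=\sup_{x>0}\frac{|w(x)|+x|w'(x)|}{V(1+Vx)^{-3/4}} .$$

If $w$ vanishes on $[\delta_m,\infty)$, integration by parts gives

$$\Big|\int w\,dD_m\Big|\le\|w\|_V\,Q_V(m).\tag{3}$$

Put $\xi(x)=x^dJ(x)$, and

$$Z(y)=\int_0^y(|\xi|^2-g)\,dx,\qquad N_V=\int_0^1\frac{V|Z(y)|}{(1+Vy)^{3/4}}\frac{dy}y .$$

An adequate model has $|D_m(y)-Z(y)|\le\sqrt{y/n}$ on its band, and hence

$$Q_V(m)\le N_V+C\sqrt{V/n}.\tag{4}$$

Finally, $EI(x)=\int_0^1F_n(x,y)f(y)\,dy$, where $F_n$ is the folded Fejér kernel. It is symmetric, integrates to one in each variable, and satisfies $0\le F_n(x,y)\le Cn(1+n|x-y|)^{-2}$.

We need the following Lemmas. The use of Blaschke-type products in Lemmas 2 and 10 is classical in Müntz theory (Borwein and Erdélyi, 1995). The point of Lemma 3 is that one norm controls all sets of exponents at once, so that searching over them adds no stochastic error.

**LEMMA 1.** *Let $0<\rho\le1$. Suppose that $\rho^{-z}\Phi(z)$ is a real rational function which is $O(|z|^{-3})$ and has no pole in $\operatorname{Re}z\ge-1$. Then $\Phi(z)=\int w(x)x^zdx$ for $\operatorname{Re}z>-1$, where $w$ is real, is $C^1$, and vanishes on $[\rho,\infty)$. Moreover,*

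$$\|w\|_V\le C\sum_{\sigma\in\{1/4,\,1\}}V^{-\sigma}\int(1+|t|)\,|\Phi(-\sigma+it)|\,dt .$$

**LEMMA 2.** *Let $\tau(u)=1-(1+u)e^{-2u}$ and*

$$G_\Gamma(z)=\prod_{\lambda\in\Gamma}\frac{1-z/\lambda}{1+\tau(1/\lambda)z}.$$

*Then $G_\Gamma$ has no pole in $\operatorname{Re}z\ge-1$, and $|G_\Gamma(-\sigma+it)|\le e^{2\sigma S(\Gamma)}$ for $1/4\le\sigma\le1$. If $z>0$ is at distance at least $s$ from $\Gamma$, then $|G_\Gamma(z)|\ge\exp\{-CzS(\Gamma)\log(2+z/s)\}$.*

**LEMMA 3.** *Let $m_1,m_2$ be models with $\eta=2(d_1-d_2)\ge0$. Put $\Gamma=\Lambda_1\cup(\eta+\Lambda_2)$, $\delta=\min(\delta_1,\delta_2)$ and $Q=Q_V(m_1)+Q_V(m_2)$.*

*(a) If $w$ vanishes on $[\delta,\infty)$, then $|\int w\,(p_1-x^\eta p_2)\,dx|\le3\|w\|_VQ$.*

*(b) If $V\ge e^{2S(\Gamma)}/\delta$, and in particular if $V\ge A(m_1)A(m_2)$, then $\eta\le CQ$.*

**LEMMA 4.** *For $f\in\mathcal G$, the covariance operator of $\xi$ in $L^2(0,1)$ has norm at most $C/n$. With $\theta=1/2+d_0$, we have $|EZ(y)|\le Cn^{-\theta}y^{1-\theta}$.*

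**LEMMA 5.** *Let $f\in\mathcal G$, and let $V_i=V_1e^{2(i-1)}\in[1,n]$ for $i=1,\dots,r$. For $p\ge2$,*

$$\Big\|\sum_{i=1}^r\sqrt{n/V_i}\,N_{V_i}\Big\|_{L^p}\le C(r+p).$$

**LEMMA 6.** *Let $|d|\le d_0$, and let $g$ range over an equicontinuous family on $[0,1]$, bounded above and away from zero. Then, uniformly,*

$$\int F_n(x,y)f(y)\,dy\le C(x+1/n)^{-2d},\qquad\sup_{x\ge n^{-1/2}}\int F_n(x,y)\Big|\frac{f(y)}{f(x)}-1\Big|\,dy\to0 .$$

**LEMMA 7.** *Under Assumption 1, the following hold with probability tending to one.*

*(a) $|d_{\tilde m}-d|+|p_{\tilde m}(0)-c_0|\le n^{-1/3}$.*

*(b) Each element of $\Lambda^-$ can be matched with an element of $\Lambda_{\tilde m}$ within distance $1/\log n$. The reciprocals of the unmatched elements of $\Lambda_{\tilde m}$ sum to $O(\varepsilon_n)$.*

*(c) $Q_V(\tilde m)\le CK\sqrt{V/n}$ for $V=A(m^+)^2$.*

**LEMMA 8.** *Under Assumption 1, let $V=A(m^+)^\nu$. Let $w^*$ have Mellin transform $\Psi^*=\Psi_\Gamma$, where $\Gamma$ is $\Lambda^-$ taken $\nu$ times. For $\sigma\in\{1/4,1\}$ and large $n$,*

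$$V^{-\sigma}\int(1+|t|)^2|\Psi^*(-\sigma+it)|\,dt\le K^C .$$

*Furthermore, $\{n/(2c_0^2P_n^\nu)\}^{1/2}\int w^*dD_{m^+}\Rightarrow N(0,1)$.*

**LEMMA 9.** *If $\log f$ has derivative $u$ along a smooth path of spectral densities, the Fisher information of the sample is at most*

$$\frac n2\int_0^1u(x)^2\int_0^1F_n(x,y)\frac{f(x)}{f(y)}\,dy\,dx .$$

**LEMMA 10.** *Let $0=\lambda_0<\dots<\lambda_h\le L$ have gaps at least $\gamma/2$, where $L\ge1$. For $\nu\in\{1,2\}$ there is a function*

$$r(x)=\log x+a_0+\sum_{j=1}^h(a_j+a_j'\log x)\,x^{\lambda_j},$$

*with all $a_j'=0$ if $\nu=1$, such that $\int_0^1r^2=P(\lambda_1,\dots,\lambda_h)^{-\nu}$. The coefficients are smooth in the exponents. They and their first derivatives are bounded by $e^{CL}$, where $C=C(\gamma)$.*

**THEOREM 1.** *(a) There is $\kappa_0=\kappa_0(M,d_0)$ such that, for all $\kappa\ge\kappa_0$, all $n$ and all $f\in\mathcal G$,*

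$$E(\hat d-d)^2\le C\kappa^2\,\frac{A_n(f)^2}{n}.$$

*(b) Suppose we are given the band and the powers $\Lambda_m-2d$ of an adequate model, and an upper bound $V\le n$ for its cost. Then there is an estimator with mean squared error at most $CV/n$.*

**PROOF OF THEOREM 1.** (a) Let $k^*=\lfloor\log A_n(f)\rfloor+1$, and fix an adequate $m^*$ with cost at most $e^{k^*}$. We may assume $k^*\le k_n$, since $|\hat d-d|\le1$. Put

$$T_k=\sqrt n\,e^{-k}Q_{e^{2k}}(m^*)\quad(k\le k_n),\qquad T_{k_n+1}=0 .$$

By (4) and Lemma 5, a sum of $r$ consecutive $T_k$ has $L^p$ norm at most $C(r+p)$.

Suppose first that $\hat k\le k^*$. Apply Lemma 3(b) to $\hat m$ and $m^*$ at the intermediate resolution $V=e^{\hat k+k^*}$. By (2),

$$Q_V(\hat m)\le e^{k^*-\hat k}\,\kappa e^{\hat k}/\sqrt n,\qquad Q_V(m^*)\le e^{k^*}T_{k^*}/\sqrt n .$$

Hence $|\hat d-d|\le Ce^{k^*}(\kappa+T_{k^*})/\sqrt n$. This event contributes at most $C\kappa^2e^{2k^*}/n$ to the risk.

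Now suppose that $\hat k=k^*+r$ with $r\ge1$. Then $m^*$ was rejected at $r$ successive levels, so $T_{k^*}+\dots+T_{k^*+r-1}\ge\kappa r$. Markov's inequality with $p=2r$ gives

$$\Pr(\hat k=k^*+r)\le(C_1/\kappa)^{2r}.$$

On this event, Lemma 3(b) with $V=e^{2\hat k}$ gives

$$|\hat d-d|\le Ce^{k^*+r}(\kappa+T_{k^*+r})/\sqrt n .$$

The same bound is trivial if $\hat k=k_n+1$. By the Cauchy–Schwarz inequality, the event contributes at most $C\kappa^2e^{2k^*}n^{-1}(e^2C_1/\kappa)^r$. Take $\kappa_0=2e^2C_1$ and sum over $r$.

(b) Minimize $Q_V$, to within $1/n$, over the models with the given band and powers. Compare the result with the adequate model $m$. In Lemma 3 we now have $\Lambda_1=\eta+\Lambda_2$, so $S(\Gamma)\le S(\Lambda_m)$. The error is therefore at most $C\{Q_V(m)+1/n\}$. Now use (4) and Lemma 5. ∎

**THEOREM 2.** *Let $\kappa\ge\kappa_0$. For every $(\ell,R,B)$,*

$$\sup_{f\in\mathcal F(\ell,R,B)}E(\hat d-d)^2=O(W_n^2/n).$$

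*If the class and the exponents are known, the rate $W_n/n$ is attainable.*

**PROOF OF THEOREM 2.** Take $\delta=R/e$ and retain the terms of (1) with $\ell_j\le\log n$. On $(0,\delta]$ the remainder is at most $B/n$. This model is adequate for $n\ge B^2$, and its cost is at most $eW_n/R$. Apply Theorem 1. ∎

**THEOREM 3.** *Under Assumption 1, $P(\Lambda_{\tilde m})/P_n\to1$ in probability, and*

$$\sqrt{2n}\,(\tilde d-d)/P_n\Rightarrow N(0,1).$$

*If the exponents and $\beta,q,q'$ are known, there is an estimator for which this limit holds with $P_n^{1/2}$ in place of $P_n$.*

**PROOF OF THEOREM 3.** Work on the event of Lemma 7. Part (b) gives the first assertion. Take $\nu=2$, $V=A(m^+)^2$ and $\eta=2(d_{\tilde m}-d)$. Let $\tilde\Psi$ be the transform of $\tilde w$. Let $w^\circ$ have transform $\Psi^\circ=\Psi_\Gamma$, where $\Gamma$ joins the lists $\Lambda_{\tilde m}$ and $\eta+\Lambda^+$.

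Within distance $|\eta|$ of the lines $\operatorname{Re}z=-1/4$ and $\operatorname{Re}z=-1$, and for $\lambda$ bounded away from zero, direct calculation gives

$$|\partial_\lambda\log b_\lambda|+|\partial_z\log b_\lambda|\le\frac C\lambda,\qquad|b_\lambda|\le e^{C/\lambda},\qquad|b_\lambda-1|\le\frac{C|z|}\lambda,\qquad\Big|\frac{H'}H\Big|\le CK .$$

Moving the matched exponents to $\Lambda^-$, or shifting $z$ by $\eta$, thus multiplies a transform by $1+O(K/\log n)$. The unmatched factors have product $1+O(\varepsilon_n|z|)$. So on both lines each of $\tilde\Psi(z)$, $\Psi^\circ(z)$ and $\Psi^\circ(z+\eta)$ equals $\Psi^*(z)\{1+O(\varepsilon_n|z|)\}$.

By Lemmas 1 and 8, each of $\tilde w$, $w^\circ$ and $x^\eta w^\circ$ is within $\varepsilon_nK^C$ of $w^*$ in the norm $\|\cdot\|_V$. Both $\tilde w$ and $w^\circ$ annihilate $p_{\tilde m}$, while $\int x^\eta w^\circ p_{m^+}=c_0\Psi^\circ(\eta)$. Using (3), (4), Lemma 5 and Lemma 7(c), we obtain

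$$\begin{aligned}\int\tilde w\,x^{2d_{\tilde m}}I\,dx&=\int w^\circ dD_{\tilde m}+o_P(\sqrt{V/n})\\&=c_0\Psi^\circ(\eta)+\int x^\eta w^\circ dD_{m^+}+o_P(\sqrt{V/n})\\&=c_0\Psi^\circ(\eta)+\int w^*dD_{m^+}+o_P(\sqrt{V/n}).\end{aligned}$$

Since $\Psi^\circ(\eta)=\eta+O(K\eta^2)$, Lemma 7(a) yields

$$\tilde d-d=-\frac1{2c_0}\int w^*dD_{m^+}+o_P(\sqrt{V/n}).$$

Lemma 8 gives the limit.

With known exponents, the list $\eta+\Lambda^+$ is observable. Use it once in place of the doubled list in the definition of $\tilde w$, and take $w^\circ=\tilde w$. The second line of the three-line display then holds without a remainder. The rest is unchanged, with $\nu=1$ and $V=A(m^+)$. ∎

For the lower bound we draw $f$ at random. Fix $\ell$, $\beta>0$, $q\ge1$, and an interval $[d_1,d_1+a]\subset[-d_0,d_0]$ with $0<a\le\gamma/8$. Let $u_j,v_j$ $(j\ge0)$ be independent, with density $2\sin^2(\pi s)$ on $[0,1]$. Put

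$$d=d_1+av_0,\qquad\mu_j=\ell_j-2d_1+\gamma v_j/4\quad(j\ge1),\qquad c_j=s_j(1+u_j)\quad(j\ge0).$$

Here $s_0=1$, and the other $s_j$ are proportional to $\exp(-\beta\ell_j^q)$ with sum $1/2$. Let $\Pi$ be the law of $f=c_0x^{-2d}+\sum_{j\ge1}c_jx^{\mu_j}$.

Then $\ell_j\le\lambda_j\le\ell_j+\gamma/2$ and $1\le c_0\le g\le3$. So $\Pi$ is carried by $\mathcal F(\ell,R,B)$. If $q>1$ and $\ell$ has bounded gaps, every draw satisfies Assumption 1.

**THEOREM 4.** *Let $\bar d$ be any estimator, which may depend on $(\mu_j)$ if $\nu=1$. Let $f$ be drawn from $\Pi$, and the data from $f$.*

*(a) If $q=1$, then for all large $n$ and all $t>0$, with $C$ not depending on $\bar d$,*

$$\Pr\big(|\bar d-d|<t\sqrt{W_n^\nu/n}\,\big)\le Ct .$$

*(b) If $q>1$, then*

$$\lim_{t\to\infty}\liminf_{n\to\infty}E\min\{2n(\bar d-d)^2/P_n^\nu,\ t\}\ge1 .$$

**PROOF OF THEOREM 4.** We integrate by parts along a parameter-dependent direction, as in the van Trees inequality of Gill and Levit (1995). Take a small $\epsilon>0$. Put $L=\epsilon\log n$ in case (a) and $L=(1-\epsilon)L_n$ in case (b). Let $h$ be the last index with $\ell_h\le L$, and condition on the coordinates with index above $h$. Write $\vartheta$ for the others and $\varpi$ for their density. Put

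$$P_*=P(\lambda_1,\dots,\lambda_h),\qquad\Delta=\sqrt{P_*^\nu/(2n)},\qquad X=(\bar d-d)/\Delta .$$

With $r$ from Lemma 10, define a vector field $U(\vartheta)$ by

$$\dot d=\Delta,\qquad\dot c_j=-2\Delta c_0a_j,\qquad\dot\mu_j=-2\Delta c_0a_j'/c_j .$$

If $\nu=1$ it leaves every $\mu_j$ fixed. In both cases $\partial_U\log f=-2\Delta c_0r/g$.

The components of $U$ and their first derivatives are at most $\Delta\exp(CL+\beta L^q)$. This is $O(n^{-c'})$ for some $c'>0$, because $P_*$ is bounded by a power of $\log n$. There are $O(\log n)$ coordinates, each with the same finite Fisher information. Hence $\partial_U\log\Delta\to0$ uniformly, and $\operatorname{div}(U\varpi)/\varpi\to0$ in $L^2$.

Let $Y$ be the score of the data along $U$. Apply Lemma 9, together with Lemma 6 for $1/f$. Since $g\ge c_0$,

$$E(Y^2\mid f)\le P_*^\nu\Big[\{1+o(1)\}\int_0^1r^2+C\int_0^{n^{-1/2}}r^2\{1+(nx)^{-2d_0}\}\,dx\Big]=1+o(1).$$

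For the last integral we used $|r(x)|\le e^{CL}(1+|\log x|)$ and the smallness of $\epsilon$.

Let $\phi(X)$ be $X$ clipped at $\pm t$. Its derivative along $U$, for fixed data, is $-1_{\{|X|<t\}}(1+X\partial_U\log\Delta)$. Since $\varpi$ vanishes on the boundary, integration by parts in $\vartheta$ gives

$$E\big[1_{\{|X|<t\}}(1+X\partial_U\log\Delta)\big]=E\big[\phi(X)\{Y+\operatorname{div}(U\varpi)/\varpi\}\big].$$

Therefore, uniformly in $\bar d$ and $t$,

$$\Pr(|X|<t)\le\{1+o(1)\}\,\{E\min(X^2,t^2)\}^{1/2}.\tag{5}$$

In case (a), the gap condition gives $P_*\asymp W_n$, and the right side of (5) is at most $2t$.

In case (b), combine (5) with $\Pr(|X|<t)\ge1-t^{-2}E\min(X^2,t^2)$. This gives $\liminf_nE\min(X^2,t^2)\ge(1-t^{-2})^2$ for $t>1$. Finally $P_*/P_n=1+O(\epsilon)+o(1)$, and $\epsilon$ is arbitrary. ∎

**COROLLARY.** *The minimax mean squared error over $\mathcal F(\ell,R,B)$ has exact order $W_n^2/n$. The single estimator $\hat d$, with $\kappa\ge\kappa_0$, attains this order on all these classes. The order is $1/n$ if and only if $\sum_{j\ge1}1/\ell_j<\infty$. When $q=1$, no estimator has risk $o(W_n^2/n)$ on a set of spectra of positive $\Pi$-measure.*

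**PROOF.** By Chebyshev's inequality and Theorem 4(a), the spectra at which the risk is at most $\epsilon W_n^2/n$ have $\Pi$-measure at most $C\sqrt\epsilon$ for large $n$. Together with Theorem 2, this gives the minimax order. The last assertion follows from Fatou's lemma on letting $\epsilon\to0$. ∎

## 4. DISCUSSION

For the typical spectra of Theorem 4(a), selection multiplies the known-exponent risk by a factor of order $W_n$. This is also the factor by which that risk exceeds the parametric one. In this family, selection and estimation therefore become harder together. A bounded ratio to the known-exponent risk is possible exactly when the Müntz sum $\sum1/\ell_j$ converges.

Not knowing the class costs nothing further, in contrast with the logarithmic penalty of Lepski (1990). The reason appears in the proof of Theorem 1. Models of costs $A<A'$ can be compared at resolution $AA'$, which is smaller than $A'^2$. The difference absorbs the error of stopping too early.

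The results have limits. They do not concern the local $C_L$ criterion itself. The bound of Theorem 1 need not be optimal for structured subclasses, such as analytic spectra, or for spectra with only a finite expansion. The exact constant is attained here only under Assumption 1. The rule uses $M$, $d_0$ and a threshold that we have not calibrated. It also requires a nonconvex search, and we report no simulations.

## APPENDIX 1

We give some examples, in each case assuming $f\in\mathcal G$.

For an ARFIMA series, $g$ is even and analytic near zero, so the exponents are even integers. For a sum of $r$ independent ARFIMA series, they lie in $r$ arithmetic progressions of step 2. A signal with $d>0$ observed in ARMA noise has $r=2$. So does fractional Gaussian noise, whose aliasing terms contribute the exponents $2d+2j$.

In these cases the reciprocals of the exponents up to $\log n$ sum to at most $(r/2)\log\log n+O(1)$. The truncation in the proof of Theorem 2 gives $A_n(f)=O(\log^rn)$. Thus $\hat d$ has risk $O(\log^{2r}n/n)$, without being told $r$ or the type of model.

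If (1) is only an asymptotic expansion, with $\lambda_j\to\infty$, then for every $s$ some partial sum has error $O(x^s)$. It is adequate on a band of order $n^{-1/(2s+1)}$. Hence $A_n(f)=n^{o(1)}$, and the risk of $\hat d$ is at most $n^{-1+o(1)}$.

Assumption 1 is much narrower, and does not cover the ARFIMA examples. Its role is to make the boundary between detectable and negligible terms sharp.

## APPENDIX 2

**PROOF OF LEMMA 1.** Put

$$w(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=a}\Phi(z)x^{-z-1}dz .$$

This does not depend on $a\ge-1$. Letting $a\to\infty$ shows that $w(x)=0$ for $x\ge\rho$. Taking $a=-\sigma$ gives

$$|w(x)|+x|w'(x)|\le CV(Vx)^{\sigma-1}\cdot V^{-\sigma}\int(1+|t|)|\Phi(-\sigma+it)|\,dt .$$

Use $\sigma=1$ when $Vx\le1$, and $\sigma=1/4$ otherwise. Mellin inversion identifies the transform. ∎

**PROOF OF LEMMA 2.** The function $\tau$ is concave, with $\tau(0)=0$ and $\tau'(0)=1$. For $u>0$,

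$$ue^{-u/2}\le1-e^{-u}\le\tau(u)<\min(1,u).$$

This locates the poles. Put $u=1/\lambda$. On $\operatorname{Re}z=-\sigma$, the squared modulus of a factor is a ratio of affine functions of $t^2$. So its modulus is at most

$$\max\Big\{\frac{1+\sigma u}{1-\sigma\tau(u)},\ \frac u{\tau(u)}\Big\}.$$

Concavity gives $1-\sigma\tau(u)\ge1-\tau(\sigma u)=(1+\sigma u)e^{-2\sigma u}$. Both terms are therefore at most $e^{2\sigma u}$ when $1/4\le\sigma\le1$.

For $z>0$, the reciprocal of a factor has modulus at most $(\lambda+z)/|\lambda-z|$. This is at most $1+4z/\lambda$ if $\lambda\ge2z$. Otherwise it is at most $3z/s$, and $z/\lambda>1/2$. Multiply these bounds. ∎

**PROOF OF LEMMA 3.** The periodogram cancels in the identity

$$\int w\,(p_1-x^\eta p_2)\,dx=\int x^\eta w\,dD_{m_2}-\int w\,dD_{m_1}.$$

Since $0\le\eta\le2$ and $\delta\le1$, we have $\|x^\eta w\|_V\le3\|w\|_V$. So (3) gives (a).

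For (b), take $\rho=e^{2S(\Gamma)}/V\le\delta$ and

$$\Phi(z)=\rho^z(\eta-z)(2+z)^{-4}G_\Gamma(z).$$

By Lemmas 1 and 2, $\|w\|_V\le C$. The transform vanishes at $\eta$ and on $\Gamma$, so the integral in (a) equals $\eta p_1(0)/16\ge\eta/(16M)$. ∎

**PROOF OF LEMMA 4.** The projections onto the frequencies $0,\dots,n-1$ are bounded on $L^2((-1,1),|x|^{-2d}dx)$, uniformly in $n$ and $|d|\le d_0$. This is the weighted conjugate function theorem of Hunt *et al.* (1973), since these weights have bounded $A_2$ constants.

For $\varphi\in L^2(0,1)$, let $\varphi_n$ be this projection of $x^d\varphi1_{(0,1)}$. Then

$$E\Big|\int\varphi\xi\Big|^2\le\frac Cn\int_{-1}^1|\varphi_n|^2|x|^{-2d}dx\le\frac Cn\int|\varphi|^2 ,$$

which proves the first assertion.

Next, let $\varphi_y(x)=x^{2d}1_{\{x\le y\}}$. We have

$$EZ(y)=\iint F_n(x,s)\{\varphi_y(x)-\varphi_y(s)\}f(s)\,dx\,ds .$$

Use $F_n(x,s)\le Cn^{-\theta}|x-s|^{-1-\theta}$, extend the integrals to $(0,\infty)$, and rescale by $y$. This gives

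$$|EZ(y)|\le Cn^{-\theta}y^{1-\theta}\int_0^\infty s^{-2d}\int_0^\infty\frac{|\varphi_1(x)-\varphi_1(s)|}{|x-s|^{1+\theta}}\,dx\,ds .$$

The inner integral is $O(s^{2d-\theta})$ for $s\le1/2$, $O(|s-1|^{-\theta})$ for $1/2<s<2$, and $O(s^{-1-\theta})$ for $s\ge2$. Since $2d_0<\theta<1$, the outer integral is uniformly bounded. ∎

**PROOF OF LEMMA 5.** Write $\xi=T\zeta$, with $\zeta$ a standard normal vector and $\|T\|^2\le C/n$. Let $\mu(y)=\int_0^yE|\xi|^2$.

For $y\ge1/n$, Lemma 4 gives $\mu(y)\le Cy$ and $\operatorname{Var}Z(y)\le2\|T\|^2\mu(y)$. Hence $E|Z(y)|\le C\sqrt{y/n}$. For $y\le1/n$, the moments of a weighted chi-squared sum give

$$\|Z(y)\|_{L^p}\le Cp\,\mu(y)+My\le Cp\,n^{-\theta}y^{1-\theta}.$$

The sum to be bounded is $\int_0^1\psi|Z|\,dy/y$, where

$$\psi(y)=\sqrt{n/y}\,\chi(y),\qquad\chi(y)=\sum_i(V_iy)^{1/2}(1+V_iy)^{-3/4}.$$

By the geometric spacing of the $V_i$, we have $\chi\le C$, $\int\chi\,dy/y\le Cr$ and $\psi\le Cn$. The integral over $(0,1/n)$ therefore has $L^p$ norm at most $Cp$. The rest, denoted $F(\zeta)$, has mean at most $Cr$.

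Put $\Omega(x)=\int_{\max(x,1/n)}^1\psi\,dy/y$, so that $\Omega(x)\le C\min(n,\sqrt{n/x})$. Differentiation and Fubini's theorem give

$$|\nabla F|\le2\|T\|\,\|\Omega\xi\|_2,\qquad E\|\Omega\xi\|_2^2=2\int_{1/n}^1\Omega\psi\mu\,\frac{dy}y\le Cnr .$$

We use the Gaussian inequality $\|F-EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$, valid for locally Lipschitz functions (Pisier, 1986). First apply it to $\|\Omega T\zeta\|_2$, whose Lipschitz constant is at most $C\sqrt n$. This yields $\|\nabla F\|_{L^p}\le C(\sqrt r+\sqrt p)$. Applying it to $F$ then gives $\|F-EF\|_{L^p}\le C(r+p)$. ∎

**PROOF OF LEMMA 6.** For $0<\epsilon\le1/2$, rescaling shows that

$$\int_{|y-x|>\epsilon x}F_n(x,y)\{1+f(y)/f(x)\}\,dy\le C_\epsilon/(nx).$$

On the remaining range $f(y)/f(x)$ is bounded, and tends uniformly to one as $\epsilon\to0$. This proves the second assertion, and the first for $x\ge1/n$. For $x<1/n$, use $F_n(x,y)\le Cn(1+ny)^{-2}$. ∎

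**PROOF OF LEMMA 7.** By (4) and Lemma 5, $m^+$ qualifies with probability tending to one. On that event $A(\tilde m)\le(1+1/n)A(m^+)$, so both reciprocal sums are $O(K)$. By (2), at all resolutions up to $4A(m^+)^2$, the lack of fit of both models is at most $e_n=(\log n)^C/\sqrt n$. Label them as in Lemma 3. Then $\eta\le Ce_n$.

Apply Lemma 3(a) with $\Phi(z)=(2+z)^{-3}G_\Gamma(z)$. Since $\Phi(\eta)/\Phi(0)=1+O(K\eta)$, the leading coefficients differ by $O(Ke_n)$. This proves (a).

Suppose that some $\lambda_j\in\Lambda^-$ has no element of $\Lambda_{\tilde m}$ within $1/\log n$. Let $z_j\in\{\lambda_j,\lambda_j+\eta\}$ be its position in $\Gamma$. Apply Lemma 3(a) with

$$\Phi(z)=z(z-\eta)(2+z)^{-5}G_{\Gamma\setminus\{z_j\}}(z).$$

Only one term survives, so $|c_j\Phi(z_j)|\le Ce_n$. By Lemma 2, $|\Phi(z_j)|\ge\exp(-CL_nK^2)$. But Assumption 1 gives $|c_j|\ge n^{-1/2}\exp(c'\varepsilon_n\log n)$ for some $c'>0$, and $L_nK^2=o(\varepsilon_n\log n)$. This is a contradiction for large $n$.

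The matched elements are distinct, and their reciprocals sum to $S(\Lambda^-)+O(1/\log n)$. Since $S(\Lambda_{\tilde m})\le S(\Lambda^+)+1/n$, part (b) follows. It implies $A(\tilde m)/A(m^+)\to1$, and then (2) gives (c). ∎

**PROOF OF LEMMA 8.** We have

$$|b_\lambda(-\sigma+it)|^2=\Big(1+\frac1\lambda\Big)^2\Big\{1+\frac{(2\sigma-1)(2\lambda+1)}{(\lambda+1-\sigma)^2+t^2}\Big\}.\tag{6}$$

Consequently

$$\log|b_\lambda|\le\frac{2\sigma}\lambda+\frac C{\lambda^2}+\frac{Ct^2}{\lambda(\lambda^2+t^2)} .$$

Summing over separated exponents gives $|\Psi^*|\le CV^\sigma(2+|t|)^C|H|$. Also $|H|\le CK^2(1+t^2/K^4)^{-K/2}$ on both lines. This proves the first assertion, and shows that $\|w^*\|_V\le K^C$.

By Plancherel's theorem, (6) with $\sigma=1/2$, and dominated convergence,

$$\int w^{*2}=\frac{P(\Lambda^-)^\nu}{2\pi}\int|H(-\tfrac12+it)|^2dt\sim\frac{P_n^\nu}{2\pi}\int\frac{dt}{1/4+t^2}=P_n^\nu .$$

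The range $x>V^{-1/2}$ contributes at most $K^CV^{3/4}=o(V)$. Hence $\int w^{*2}g^2\sim c_0^2P_n^\nu$.

The truncation error $\int w^*(g-p_{m^+})$ is $o(\sqrt{V/n})$. By integration by parts and Lemma 4, $|E\int w^*dZ|\le K^C(V/n)^\theta$, which is also $o(\sqrt{V/n})$. It remains to treat $\int w^*|\xi|^2$, centered at its mean.

Represent the series as white noise of spectral density one, passed through the filter with frequency response $\sqrt f$. Let $J_0$ be the transform of that noise, and put $\xi_0=\sqrt g\,J_0$. Then

$$E|\xi(x)-\xi_0(x)|^2\le g(x)\int F_n(x,y)\,|f(y)/f(x)-1|\,dy .$$

Write $|\xi|^2-|\xi_0|^2=\operatorname{Re}\{(\xi-\xi_0)\overline{(\xi+\xi_0)}\}$. The covariance of $\xi+\xi_0$ has norm at most $C/n$, so

$$\operatorname{Var}\int w^*(|\xi|^2-|\xi_0|^2)\le\frac Cn\int w^{*2}E|\xi-\xi_0|^2=o(V/n).$$

Here Lemma 6 handles $x\ge n^{-1/2}$. Lemma 4 and the bound $|w^*|\le K^CV$ handle the rest.

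Finally, $\int w^*|\xi_0|^2=n^{-1}\sum_{s,t}\alpha_{s-t}\zeta_s\zeta_t$, where the $\zeta_t$ are independent standard normal and $\alpha_k=\int_0^1w^*g\cos(\pi kx)\,dx$. Splitting at $x=1/k$ and integrating by parts gives $|\alpha_k|\le(\log n)^C\log(k+1)/k$ for $k\ge1$. The variance is therefore

$$\frac2n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\alpha_k^2\sim\frac2n\int w^{*2}g^2 .$$

The eigenvalues of the form are at most $CK^CV/n$ in absolute value, which is negligible compared with its standard deviation. Lyapunov's theorem completes the proof. ∎

**PROOF OF LEMMA 9.** Extend $f$ and $u$ evenly. Let $\varphi_0,\dots,\varphi_{n-1}$ be an orthonormal basis of the polynomials in $e^{i\pi x}$ of degree below $n$, in $L^2((-1,1),f\,dx/2)$. The Gaussian information is $\frac12\sum_{j,k}|\langle u\varphi_j,\varphi_k\rangle|^2$. By Bessel's inequality it is at most $\frac12\int u^2\sum_j|\varphi_j|^2f\,dx/2$.

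The sum $\sum_j|\varphi_j(x)|^2$ is the supremum of $|\varphi(x)|^2$ over such polynomials of norm one. Reproduce $\varphi$ with the Dirichlet kernel and apply the Cauchy–Schwarz inequality. This bounds the supremum by $n\int_0^1F_n(|x|,y)f(y)^{-1}dy$. ∎

**PROOF OF LEMMA 10.** Put

$$\mathcal R(z)=\frac z{(1+z)^2}\prod_{j=1}^h\Big\{\frac{\lambda_j}{\lambda_j+1}\cdot\frac{\lambda_j-z}{\lambda_j+1+z}\Big\}^\nu .$$

The product equals one at $z=-1$. So, by partial fractions, $\mathcal R$ is the Mellin transform on $(0,1)$ of a function $r$ of the stated form. On $\operatorname{Re}z=-1/2$ we have $|\mathcal R|^2=P(\lambda_1,\dots,\lambda_h)^{-\nu}/|z|^2$, and Plancherel's theorem gives the norm.

The coefficients are contour integrals over the circles $|z+1+\lambda_j|=\gamma/8$. On the $j$th circle, each numerator is $O(L)$, and the $i$th denominator is at least a constant times $\max(1,|i-j|)$. Since $(CL)^h/\{j!(h-j)!\}\le e^{2CL}$, we get $|\mathcal R|\le e^{C'L}$ there. This persists when the exponents move by up to $\gamma/32$ in the complex plane. Cauchy's estimates then bound the derivatives. ∎

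## REFERENCES

ANDREWS, D. W. K. and SUN, Y. (2004) Adaptive local polynomial Whittle estimation of long-range dependence. *Econometrica* 72, 569–614.

arXiv:2612.08077 (2026) Honest confidence sets for the tail index under second-order bias of unknown exponent. Preprint.

BARDET, J.-M., BIBI, H. and JOUINI, A. (2008) Adaptive wavelet-based estimator of the memory parameter for stationary Gaussian processes. *Bernoulli* 14, 691–724.

BORWEIN, P. and ERDÉLYI, T. (1995) *Polynomials and Polynomial Inequalities*. New York: Springer.

DAVIES, P. L. and KOVAC, A. (2001) Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29, 1–65.

FEUERVERGER, A. and HALL, P. (1999) Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.* 27, 760–81.

FREDERIKSEN, P., NIELSEN, F. S. and NIELSEN, M. Ø. (2012) Local polynomial Whittle estimation of perturbed fractional processes. *J. Econometrics* 167, 426–47.

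GILL, R. D. and LEVIT, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

GIRAITIS, L., ROBINSON, P. M. and SAMAROV, A. (2000) Adaptive semiparametric estimation of the memory parameter. *J. Multivariate Anal.* 72, 183–207.

HUNT, R., MUCKENHOUPT, B. and WHEEDEN, R. (1973) Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.* 176, 227–51.

HURVICH, C. M. (2001) Model selection for broadband semiparametric estimation of long memory in time series. *J. Time Ser. Anal.* 22, 679–709.

—— and BRODSKY, J. (2001) Broadband semiparametric estimation of the memory parameter of a long-memory time series using fractional exponential models. *J. Time Ser. Anal.* 22, 221–49.

——, MOULINES, E. and SOULIER, P. (2005) Estimating long memory in volatility. *Econometrica* 73, 1283–328.

IOUDITSKY, A., MOULINES, E. and SOULIER, P. (2001) Adaptive estimation of the fractional differencing coefficient. *Bernoulli* 7, 699–731.

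LEPSKI, O. V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–66.

MOULINES, E. and SOULIER, P. (1999) Broadband log-periodogram regression of time series with long-range dependence. *Ann. Statist.* 27, 1415–39.

PISIER, G. (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 167–241. Berlin: Springer.

SHIBATA, R. (1980) Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* 8, 147–64.

SUN, Y. and PHILLIPS, P. C. B. (2003) Nonlinear log-periodogram regression for perturbed fractional processes. *J. Econometrics* 115, 355–89.
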